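\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{The square-root barrier in proximal Markov chain Monte Carlo:\\ implicit and explicit stabilised methods beyond Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The explicit stabilised sampler SK-ROCK lowers the cost of a Gaussian problem with condition number $\kappa$ from $\kappa$ to $\sqrt\kappa$ gradient evaluations. Implicit proximal methods are stable for every step size, and might be expected to remove the dependence on $\kappa$ altogether. We prove that they cannot. Suppose that an algorithm may minimise exactly the sum of the potential and any convex function of its choice. In high dimension it still needs $\Omega(\sqrt\kappa/\log\kappa)$ successive minimisations to draw a sample, or merely to estimate the posterior mean, with a small constant error per pixel. The bound covers implicit, preconditioned and Bregman proximal steps of any size, and it holds already for denoising under a convex constraint. We then prove a non-asymptotic Wasserstein bound for the unmodified SK-ROCK method on posteriors with a Gaussian likelihood and a Lipschitz convex prior, such as total variation or $\ell_1$. This bound is uniform in the stiffness and gives a dimension-free complexity of order $\sqrt\kappa$ at fixed accuracy and prior strength per pixel. Its order $1/4$ in the step size is sharp.
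\end{abstract}

\section{Introduction}

Many imaging problems, including deblurring, tomography and source separation, lead to posterior distributions that are log-concave, very high-dimensional and badly conditioned. The mode of such a distribution can be found by convex optimisation. Its mean and its pixelwise variances are integrals, and are usually computed by Markov chain Monte Carlo (MCMC).

Proximal MCMC methods \cite{P16,DMP} aim to bring the cost of the second task close to that of the first. A notable step was taken by Vargas, Pereyra and Zygalakis \cite{VPZ}, who integrated a regularised Langevin diffusion with the Runge--Kutta--Chebyshev scheme SK-ROCK \cite{AAV}. For Gaussian targets with condition number $\kappa$, and provided that the bias is negligible, they showed that the cost drops from $\kappa$ to $\sqrt\kappa$ gradient evaluations. They observed large gains with total-variation and $\ell_1$ priors, and left the analysis of non-Gaussian models open.

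Their work also raises a broader question. In the numerical analysis of stiff equations, a stabilised method is an inexpensive substitute for an implicit method, whose number of steps does not grow with the stiffness. Similarly, a long proximal step minimises a convex function whatever its conditioning. Efficient solvers for such steps exist for many imaging models. Is the factor $\sqrt\kappa$ then only the price of being explicit?

This paper shows that it is not. Our main result is that about $\sqrt\kappa$ successive steps remain necessary when each step may solve, exactly, any problem obtained by adding a convex function to the potential. In particular, the posterior mean cannot be recovered from a few maximum-a-posteriori (MAP) computations, however they are perturbed, preconditioned or combined. We also answer the question of \cite{VPZ} for Gaussian likelihoods and Lipschitz convex priors: SK-ROCK, with its published coefficients and step-size rule, is accelerated on these models, and we determine its worst-case bias up to a constant. Our lower bounds share one mechanism. Stiff variables hardly move, but their fluctuations exert a force on the slow variables.

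Section~\ref{sec:problem} introduces the models and methods and reviews earlier work. Section~\ref{sec:results} states and explains the results, and Section~\ref{sec:conclusion} discusses their scope. The proofs are given in Appendices~\ref{app:lower}--\ref{app:sharp}.

\section{Problem statement}\label{sec:problem}

\subsection{Log-concave models for imaging inverse problems}

We consider posterior densities $\pi\propto e^{-f-g}$ on $\R^d$. The function $f$ is $m$-strongly convex, with $m\ge0$, and has an $L_f$-Lipschitz gradient. The function $g$ is proper, closed and convex. For $\lambda>0$, its Moreau--Yosida envelope is
\[
g^\lambda(x)=\min_u\Big\{g(u)+\frac{|x-u|^2}{2\lambda}\Big\},
\]
and the minimiser is $\prox_g^\lambda(x)$. We write
\[
U=f+g^\lambda,\qquad \pi^\lambda\propto e^{-U},\qquad \kappa=\frac{L_f+1/\lambda}{m},
\]
and let $x_*$ be a minimiser of $U$. Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive universal constants that may change from line to line.

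For $m>0$, integration by parts gives $\int|x-x_*|^2\,d\pi^\lambda\le d/m$. The MAP estimate alone therefore approximates $\pi^\lambda$ in the Wasserstein distance $W_2$, and also its mean, to within $\sqrt{d/m}$. We say that a law has \emph{error $\varepsilon$ per pixel} if its $W_2$ distance to the target is at most $\varepsilon\sqrt{d/m}$. The pixelwise means and standard deviations then have root-mean-square error at most $\varepsilon/\sqrt m$. This corresponds to the regime of moderate relative accuracy studied in \cite{VPZ}.

\subsection{Proximal methods for Bayesian computation}

\subsubsection{Explicit and explicit stabilised methods}

The law $\pi^\lambda$ is invariant for the Langevin diffusion
\begin{equation}\label{eq:sde}
d\mathsf X_t=-\nabla U(\mathsf X_t)\,dt+\sqrt2\,dW_t .
\end{equation}
Its Euler discretisation, MYULA \cite{DMP}, is restricted to steps $\delta<2/(L_f+1/\lambda)$. It thus takes order $\kappa$ steps to cover a time $1/m$.

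SK-ROCK uses $s$ gradient evaluations per step. Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind, and set
\[
\eta=0.05,\qquad \omega_0=1+\frac{\eta}{s^2},\qquad \omega_1=\frac{T_s(\omega_0)}{T_s'(\omega_0)},\qquad t_j=T_j(\omega_0).
\]
Given $X_k$ and a fresh $Z\sim\mathcal N(0,I_d)$, one step computes $K_0=X_k$ and
\begin{equation}\label{eq:skrock}
\begin{aligned}
t_1K_1&=\omega_0X_k-\omega_1\delta\,\nabla U\big(X_k+\tfrac12 s\omega_1\sqrt{2\delta}\,Z\big)+s\omega_1\sqrt{2\delta}\,Z,\\
t_{j+1}K_{j+1}&=2t_j\big(\omega_0K_j-\omega_1\delta\,\nabla U(K_j)\big)-t_{j-1}K_{j-1},\qquad 1\le j<s,
\end{aligned}
\end{equation}
and returns $X_{k+1}=K_s$. This is Algorithm~1 of \cite{VPZ}, whose step-size rule is
\begin{equation}\label{eq:rule}
\delta\,(L_f+1/\lambda)\le (s-\tfrac12)^2(2-\tfrac43\eta)-\tfrac32 .
\end{equation}

\subsubsection{Implicit and optimisation-based methods}

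Other samplers solve a convex problem at every step. Examples are proximal and implicit Langevin schemes \cite{P16,HSR,KDA}, their preconditioned versions \cite{WL}, and methods that minimise a randomly perturbed potential \cite{PY,BSHL}. We model such steps by a single oracle.

A \emph{query} is any proper closed convex function $\phi:\R^d\to(-\infty,\infty]$. The \emph{optimisation oracle} answers with
\begin{equation}\label{eq:oracle}
x_\phi=\argmin_x\{U(x)+\phi(x)\},\qquad U(x_\phi),\qquad \nabla U(x_\phi).
\end{equation}
Taking $\phi$ to be the indicator of a point gives a value and a gradient. A quadratic $\phi$ gives an implicit Euler or midpoint step with any step size and any preconditioner. A linear $\phi$ gives a tilted MAP estimate. Bregman proximal steps and minimisation over arbitrary convex sets are also included.

An algorithm proceeds in \emph{rounds}. The queries of a round, and the final output, are measurable functions of a random seed and of the earlier answers. The algorithm knows $d$, $m$ and $\kappa$, and its other computations are free.

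\subsubsection{Limitations of the existing theory and recent improvements}

For gradient oracles, a lower bound of order $\sqrt\kappa$ is known from Gaussian targets \cite{CDLLN}. Further lower bounds for local oracles appear in \cite{Dog,ZS}. These results do not apply to \eqref{eq:oracle}, which is not local and returns the mean of any Gaussian in one query. Lower bounds with proximal oracles are known in optimisation \cite{WS}, but there the proximal operator acts on one summand of the objective at a time.

The force exerted by stiff fluctuations is classical in statistical mechanics \cite{Fix}. Li, Abdulle and E \cite{LAE} showed that standard implicit schemes can miss the effective dynamics of a stiff stochastic system. That concerns particular schemes, and leaves open whether a better use of implicit steps could succeed.

On the positive side, proximal gradient Langevin methods have bounds that are dimension-free per pixel and linear in $L_f/m$ \cite{DMM}. The implicit midpoint scheme reaches its own equilibrium in order $\sqrt\kappa$ steps \cite{KDA}. Recent high-accuracy samplers attain a dependence $\kappa^{2/3}$ \cite{CCRZ}, or $\sqrt\kappa$ with a warm start or extra smoothness \cite{CCLZ,BR}, at the price of a power of $d$. For stabilised integrators, the closest analysis is that of Abdulle, Br\'ehier and Vilmart \cite{ABV} for semilinear parabolic equations. It is uniform in the stiff linear part, but relies on a Lipschitz constant for the nonlinear drift. Here that constant is $1/\lambda$, which is itself a source of stiffness.

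\section{Computational complexity beyond Gaussian models}\label{sec:results}

\subsection{A lower bound for optimisation-based methods}

Our main result concerns denoising under a hard constraint: $f=\frac m2|\cdot|^2$, and $g$ is the indicator of a convex cone. The proof is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\kappa_0>0$ with the following property. Let $m>0$, $\kappa\ge\kappa_0$, $d\ge\kappa^{20}$ and $1/\lambda=m(\kappa-1)$. Consider any randomised algorithm that queries the oracle \eqref{eq:oracle} in at most
\[
c\,\frac{\sqrt\kappa}{\log\kappa}
\]
rounds, with at most $\exp(d^{1/6})$ queries in total. Then there is a closed convex cone $\cC\subset\R^d$ such that, for
\[
U(x)=\frac m2|x|^2+\frac{\dist(x,\cC)^2}{2\lambda},
\]
the output $\hat x$ and its law $Q$ satisfy
\[
\E\Big|\hat x-\int x\,d\pi^\lambda\Big|^2\ge\frac{cd}{m},\qquad
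W_2(Q,\pi^\lambda)^2\ge\frac{cd}{m},\qquad
\sup_A|Q(A)-\pi^\lambda(A)|\ge\frac14 .
\]
\end{theorem}

With fewer rounds than this threshold, no method improves on the guarantee $\sqrt{d/m}$ of the MAP estimate by more than a constant factor. In particular, no scheme built from steps of the form \eqref{eq:oracle} converges uniformly in the stiffness and the dimension.

The cone is a random linear image of the chain
\[
|b_j|\le a_j-(1+1/M)\,a_{j+1},\qquad j=1,\dots,M,\qquad M\asymp\sqrt\kappa,
\]
where the $a_j$ are scalars, $a_{M+1}=0$, and the $b_j$ are high-dimensional vectors. The mode is at the apex. Volume favours widening all the constraints, so the mean has substantial components along the whole chain. A minimiser gains nothing from volume, and widens a constraint only if the query pulls on $b_j$. A query that does not know the later blocks pulls almost equally on all of them. Since the widths nearly telescope, such a pull is best satisfied in the first $O(\log M)$ unknown blocks, and the others remain exactly zero.

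Hiding a chain by a random embedding is a classical idea in optimisation \cite{NY,Nem,WS}. Here the chain is held open by entropy, which is why it resists exact minimisation. Arbitrary convex queries are reduced to isotropic quadratic ones by Gordon's comparison theorem \cite{Gor,TOH}.

The same cone gives a bound for Lipschitz priors. If $g$ is $G$-Lipschitz, we measure its strength per pixel by
\[
\beta=\frac{G}{\sqrt{md}} .
\]

\begin{corollary}\label{cor:lip}
Let $\beta\ge C$, $d\ge(1+\beta^2)^{20}$ and $f=\frac m2|\cdot|^2$. Consider an algorithm that makes at most $c\beta/\log\beta$ evaluations of $g$ or of its proximal operator, with any parameters. Then there is a convex $G$-Lipschitz $g$ for which the three conclusions of Theorem~\ref{thm:lower} hold with $\pi$ in place of $\pi^\lambda$.
\end{corollary}

\subsection{Acceleration of SK-ROCK for imaging models}

We now turn to models of the type used in the deconvolution and tomography experiments of \cite{VPZ}.

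\begin{assumption}\label{ass}
The function $f$ is quadratic, with Hessian $H$ satisfying $0\preceq mI\preceq H\preceq L_fI$. The function $g$ is convex and $G$-Lipschitz, and $e^{-f-g}$ is integrable.
\end{assumption}

For $g=\alpha\|x\|_1$ one may take $G=\alpha\sqrt d$. For the two-dimensional total variation with weight $\alpha$ one may take $G=\alpha\sqrt{8d}$. In both cases $\beta$ does not involve $d$.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, let $\lambda>0$ and $s\ge1$, and suppose that
\begin{equation}\label{eq:stab}
\delta L_f\le(2-\tfrac43\eta)s^2,\qquad m\delta\le1 .
\end{equation}
Let $X_n\sim Q_n$ be the SK-ROCK chain \eqref{eq:skrock}, with $R^2=\E|X_0-x_*|^2<\infty$.
\begin{enumerate}
\item[(i)] Let $\mathsf X$ solve \eqref{eq:sde} from $X_0$, and drive the chain by the normalised increments of $W$. For $n\ge1$, $t=n\delta$ and $\tau=\min\{t,1/m\}$,
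\[
\E|X_n-\mathsf X_t|^2\le C\Big\{\delta d+\tau G\sqrt{\delta d}+\tau\delta G^2+e^{-cmt}\Big(\frac{R^2}{n^2}+GR\sqrt{\delta\tau}\Big)\Big\}.
\]
\item[(ii)] If $m>0$, then
\begin{equation}\label{eq:w2}
W_2(Q_n,\pi^\lambda)^2\le C\Big\{e^{-cmn\delta}\Big(R^2+\frac dm\Big)+\delta d+\frac Gm\sqrt{\delta d}+\frac{\delta G^2}{m}\Big\}.
\end{equation}
The same bound holds for $\pi$ with the additional term $C\lambda G^2/m$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Neither $L_f$, $1/\lambda$ nor $s$ appears on the right-hand sides. The first condition in \eqref{eq:stab} follows from the rule \eqref{eq:rule}, and is weaker because it does not involve $\lambda$. Part (i) includes rank-deficient likelihoods, for which $m=0$.

\begin{corollary}\label{cor:cost}
Let Assumption~\ref{ass} hold with $m>0$. Let $0<\varepsilon\le1$, $m\lambda\beta^2\le c\varepsilon^2$ and $B=1/\varepsilon+\beta/\varepsilon^2$. Take $\delta=c/(mB^2)$ and the smallest $s$ allowed by \eqref{eq:rule}. Then SK-ROCK approximates $\pi$ with error $\varepsilon$ per pixel after at most
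\[
C\,B\,(\sqrt\kappa+B)\,\log\frac{2+mR^2/d}{\varepsilon}
\]
evaluations of $\nabla f$ and $\prox_g^\lambda$. If $s$ is chosen from \eqref{eq:stab} instead, $\kappa$ may be replaced by $L_f/m$.
\end{corollary}

For fixed $\varepsilon$ and $\beta$, the improvement from $\kappa$ to $\sqrt\kappa$ therefore extends to non-smooth posteriors in every dimension, with the bias included.

\subsection{Sharpness of the bias}

For Gaussian targets, \eqref{eq:w2} gives a Wasserstein bias of order $\delta^{1/2}$. With a Lipschitz prior it gives only $\delta^{1/4}$. This loss is a property of the method, as we prove in Appendix~\ref{app:sharp}.

\begin{theorem}\label{thm:sharp}
Let $s\ge3$, $0<m\delta\le1$, $0<\lambda\le\delta$, $d\ge C$ and $G\sqrt{\delta d}\ge C$. There is a model satisfying Assumption~\ref{ass}, with $L_f\le5/\delta$, such that for every initial law with a finite second moment,
\[
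\liminf_{n\to\infty}W_2(Q_n,\pi^\lambda)^2\ge c\min\Big\{\delta d+\frac Gm\sqrt{\delta d},\ \frac dm\Big\}.
\]
\end{theorem}

The example satisfies \eqref{eq:rule} when $\lambda=\delta$. If $G\sqrt{\delta d}\le d$, then $\delta G^2\le G\sqrt{\delta d}$. In high dimension the two theorems therefore match whenever the bias is below the MAP level $d/m$, and the step size in Corollary~\ref{cor:cost} has the right order. The proof also exhibits a Gaussian target for which the chain, started at the mode, never leaves a null set. Hence Theorem~\ref{thm:upper} has no analogue in total variation.

\section{Discussion and conclusion}\label{sec:conclusion}

Exact convex optimisation does not remove the cost of ill-conditioning from Bayesian computation. Up to a logarithm, $\sqrt\kappa$ successive solves are needed even for the posterior mean. When the likelihood is Gaussian and the prior has bounded strength per pixel, the explicit SK-ROCK method works at a cost of order $\sqrt\kappa$.

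These statements concern different regimes, and we do not claim matching bounds on a single class of models. The hard instances have a hard constraint or a large $\beta$. Corollary~\ref{cor:lip} shows that any proximal method must pay almost linearly in $\beta$, whereas Corollary~\ref{cor:cost} pays up to $\beta^2$. Theorem~\ref{thm:upper} does not cover hard constraints, such as the positivity constraint in the unmixing experiment of \cite{VPZ}.

We have made no attempt to optimise the exponent $20$ in Theorem~\ref{thm:lower}, and we do not know whether the logarithm is needed. The theorem does not cover solves that couple many copies of the potential, nor methods that use the algebraic structure of a specific prior. These are natural places to look for further acceleration.

\appendix

\section{Lower bound for the optimisation oracle}\label{app:lower}

By rescaling we take $m=1$, and we write $L=1/\lambda=\kappa-1$. The number $\kappa$ is always assumed larger than a universal constant.

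\subsection{The cone}

Let $M$ be the largest multiple of $4$ not exceeding $c_0\sqrt\kappa$, where $c_0\le1$ is fixed in Lemma~\ref{lem:mean}. Set
\[
N=\Big\lfloor\frac d{100M}\Big\rfloor-1,\qquad\theta=1+\frac1M,\qquad\ell=\lceil\log_2M\rceil+6 .
\]
A point $\xi\in\R^{M(N+1)}$ consists of $M$ blocks $(a_j,b_j)\in\R\times\R^N$. With $a_{M+1}=0$ and $w_j=a_j-\theta a_{j+1}$, define
\[
\cK=\{\xi:\ |b_j|\le w_j\text{ for all }j\},\qquad
\cK_k=\{\xi\in\cK:\ \text{all blocks }j>k\text{ vanish}\}.
\]
On $\cK$ we have $a_j\ge\sum_{i\ge j}w_i\ge0$. Let $r_j$ have coordinates $a_i=\theta^{j-i}$ for $i\le j$, all other coordinates being zero. Then $|r_j|\le3\sqrt M$, and $r_j$ has $w_j=1$ and $w_i=0$ for $i\ne j$.

Given $k$, split $\xi=(\xi',\xi'')$ into its first $k$ blocks and the rest. Let $\cT_k$ be the cone of tails $\xi''$ that satisfy the constraints with $j>k$. Then
\begin{equation}\label{eq:split}
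\xi\in\cK\iff \xi''\in\cT_k\ \text{ and }\ \chi:=(\xi',0)-\theta a_{k+1}r_k\in\cK_k .
\end{equation}
In particular, $\xi\in\cK$ implies $(\xi',0)\in\cK_k$.

Let $\Gamma$ be a $d\times M(N+1)$ matrix with independent $\mathcal N(0,1/d)$ entries, and put $\cC=\Gamma\cK$. Call $\Gamma$ \emph{regular} if its singular values lie in $[\frac12,2]$. The singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ \cite{DS}. So $\Gamma$ is regular with probability at least $1-e^{-cd}$. With $\Gamma^+=(\Gamma^\top\Gamma)^{-1}\Gamma^\top$, define the linear functional
\[
\Lambda(x)=\frac2{\sqrt M}\sum_{M/2<j\le3M/4}a_j(\Gamma^+x).
\]
It is $2$-Lipschitz when $\Gamma$ is regular.

\subsection{The posterior mean}

\begin{lemma}\label{lem:mean}
If $c_0$ is small enough, $\Gamma$ is regular and $X\sim\pi^\lambda$, then $\E\Lambda(X)\ge c\sqrt d$ and $\operatorname{Var}\Lambda(X)\le4$.
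\end{lemma}

\begin{proof}
The variance bound is the Poincar\'e inequality for a $1$-strongly log-concave law \cite{BGL}. The identities $\E\nabla U(X)=0$ and $\E\ip{\nabla U(X)}{X}=d$ give
\begin{equation}\label{eq:moments}
\E\nabla g^\lambda(X)=-\E X,\qquad \E|X|\le\sqrt d,\qquad \E\dist(X,\cC)\le\sqrt{d/L}.
\end{equation}
Write $\xi=\Gamma^+x$, and let $e(x)$ be the unit vector $b_j/|b_j|$ placed in the coordinates of $b_j$. Then $r_j+e(x)\in\cK$. Since $\nabla g^\lambda(x)$ belongs to the polar cone of $\cC$,
\[
\ip{\nabla g^\lambda(x)}{\Gamma e(x)}\le-\ip{\nabla g^\lambda(x)}{\Gamma r_j}.
\]
The bounded field $\Gamma e(x)$ has the locally integrable divergence $(N-1)/|b_j|$. Integration by parts and \eqref{eq:moments} yield
\[
(N-1)\,\E|b_j|^{-1}=\E\ip{X+\nabla g^\lambda(X)}{\Gamma e(X)}\le2\E|X|+\ip{\E X}{\Gamma r_j}\le8\sqrt{Md}.
\]
By Jensen's inequality, $\E|b_j|\ge c_1\sqrt d\,M^{-3/2}$, where $c_1$ does not depend on $c_0$.

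Let $\xi^\circ\in\cK$ be such that $\Gamma\xi^\circ$ is the projection of $X$ onto $\cC$. Then $\E|\xi-\xi^\circ|\le2\sqrt{d/L}$. For $j\le3M/4$,
\[
a_j^\circ\ge\sum_{i>3M/4}|b_i^\circ|\ge\sum_{i>3M/4}|b_i|-\frac{\sqrt M}2|\xi-\xi^\circ| .
\]
Summing over $M/2<j\le 3M/4$ and returning from $\xi^\circ$ to $\xi$, we obtain
\[
\E\Lambda(X)\ge\frac{c_1}8\sqrt d-\Big(\frac M2+2\Big)\sqrt{\frac dL}\ge\frac{c_1}{16}\sqrt d
\]
for small $c_0$.
\end{proof}

\subsection{Balanced forces}

Call a tail vector $h=(\alpha_j,h_j)_{j>k}$ \emph{balanced} if, for some $\varrho>0$,
\begin{equation}\label{eq:balanced}
|\alpha_j|\le\frac\varrho{8M},\qquad\big||h_j|-\varrho\big|\le\frac\varrho{8M}\qquad\text{for all }j>k.
\end{equation}
A standard Gaussian vector satisfies \eqref{eq:balanced} with $\varrho=\sqrt N$, and even with $16M$ in place of $8M$, except with probability $4Me^{-cN/M^2}$.

\begin{lemma}\label{lem:chain}
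Let $h$ be balanced.
\begin{enumerate}
\item[(a)] Let $\gamma\ge0$. If $\xi''$ maximises $\ip h\cdot-\frac\gamma2|\cdot|^2$ among the points of $\cT_k$ with the same $a_{k+1}$, then its blocks $j>k+\ell$ vanish.
\item[(b)] For every $\xi''\in\cT_k$ there is $\tilde\xi\in\cT_k$ with the same $a_{k+1}$, vanishing in the blocks $j>k+\ell$, such that $|\tilde\xi|\le|\xi''|$ and $\ip h{\tilde\xi}\ge\ip h{\xi''}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The maximum of $\ip{h_j}b-\frac\gamma2|b|^2$ over $|b|\le w$ has derivative $(|h_j|-\gamma w)_+$ in $w$. Suppose that $j\ge k+2$ and $w_j>0$. Decreasing $a_j$ slightly is then feasible. It decreases $w_j$ at rate $1$ and increases $w_{j-1}$ at rate $\theta$. Optimality gives
\[
\gamma a_j+\theta(|h_{j-1}|-\gamma w_{j-1})_+\le\alpha_j+|h_j|\le\Big(1+\frac1{4M}\Big)\varrho .
\]
Since $\theta(1-\frac1{8M})-(1+\frac1{4M})\ge\frac1{2M}$, it follows that
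\[
\gamma a_j\le2\varrho,\qquad\theta\gamma w_{j-1}\ge\gamma a_j+\frac\varrho{2M}.
\]
Hence $w_{j-1}>0$. Using $a_{j-1}=w_{j-1}+\theta a_j$ and $\theta+1/\theta\ge2$, we also get
\[
\gamma a_{j-1}\ge2\gamma a_j+\frac\varrho{4M}.
\]
Let $j^*$ be the last non-zero block, so that $w_{j^*}>0$, and suppose that $j^*\ge k+3$. By downward induction, the inequalities above hold for $k+2\le j\le j^*$. Thus $2^{j^*-k-3}\varrho/(4M)\le\gamma a_{k+2}\le2\varrho$, which gives $j^*\le k+\ell$.

(b) If $|\xi''|=a_{k+1}$, take $\tilde\xi=\xi''$. Otherwise maximise $\ip h\cdot$ over the points of $\cT_k$ with the same $a_{k+1}$ and norm at most $|\xi''|$. The point whose only non-zero coordinate is $a_{k+1}$ satisfies the norm constraint strictly. That constraint therefore has a Lagrange multiplier $\gamma\ge0$, and (a) applies.
\end{proof}

\subsection{The effect of one query}

We use the convex form of Gordon's theorem \cite{Gor}, \cite[Theorem~3]{TOH}. Let $S,S'$ be compact convex sets, and let $\psi(w,p)$ be continuous, convex in $w$ and concave in $p$. Let the matrix $\mathsf G$ and the vectors $\zeta,h$ have independent standard Gaussian entries, and put
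\[
\Phi=\min_{w\in S}\max_{p\in S'}\{\ip p{\mathsf Gw}+\psi(w,p)\},\qquad
\Psi=\min_{w\in S}\max_{p\in S'}\{|w|\ip\zeta p-|p|\ip hw+\psi(w,p)\}.
\]
Then, for all $\mu\in\R$ and $\epsilon>0$,
\begin{equation}\label{eq:gordon}
\Prob(|\Phi-\mu|>\epsilon)\le2\,\Prob(|\Psi-\mu|\ge\epsilon).
\end{equation}

Write $\Gamma=[\Gamma'\ \Gamma'']$, where $\Gamma'$ holds the columns of the first $k$ blocks. Call an event \emph{negligible} if its probability is at most $\exp(-cd^{1/5})$.

\begin{lemma}\label{lem:query}
Let $k+2\ell\le M$. Fix $\Gamma'$, and fix a $\frac12$-strongly convex $\Theta:\R^d\to\R$ with $L$-Lipschitz gradient. The event that $\Gamma$ is regular and the minimiser of $\Theta(\Gamma\xi)$ over $\cK$ lies outside $\cK_{k+2\ell}$ is negligible.
\end{lemma}

\begin{proof}
We may assume that the singular values of $\Gamma'$ lie in $[\frac12,2]$. Let $v_*$ minimise $\Theta$, with $\Theta(v_*)=0$. Let $\xi^0\in\cK_k$ minimise $|\Gamma\xi-v_*|$, and call the minimum $D$. If $D=0$ there is nothing to prove. Since $\cK$ is a cone, we may replace $\Theta$ by $D^{-2}\Theta(D\,\cdot)$ and so assume $D=1$. Put $J=k+\ell$. For $j\in\{J,M\}$, let $\xi^{(j)}$ minimise $\Theta(\Gamma\xi)$ over $\cK_j$.

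\emph{Step 1: a priori bounds.} Let $\Pi$ project onto the orthogonal complement of $v_*$ and of the range of $\Gamma'$. Its rank is at least $0.98d$. Outside a negligible event, the singular values of $\Pi\Gamma''$ are at least $\frac12$, so that $|\xi''|\le2|\Gamma\xi-v_*|$ for all $\xi$. If moreover $\Gamma$ is regular and $\xi\in\cK$, then $(\xi',0)\in\cK_k$ gives
\[
1\le|\Gamma'\xi'-v_*|\le|\Gamma\xi-v_*|+2|\xi''|\le5|\Gamma\xi-v_*|.
\]
By strong convexity,
\begin{equation}\label{eq:gradlower}
|\nabla\Theta(\Gamma\xi)|\ge\tfrac1{10}\qquad\text{for all }\xi\in\cK.
\end{equation}

Next, $\frac14|\Gamma\xi^{(j)}-v_*|^2\le\Theta(\Gamma\xi^0)\le L/2$. For regular $\Gamma$ this gives $|\xi^{(j)}-\xi^0|\le C\sqrt L$. In the coordinates \eqref{eq:split}, both minimisers therefore lie in the region $|\chi-\xi^0|\le\kappa$, $|\xi''|\le\kappa$. On that region $|\nabla\Theta(\Gamma\xi)|\le\kappa^3$.

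\emph{Step 2: the two minima are close.} Let $\Theta^*$ be the convex conjugate of $\Theta$, which is finite and continuous. Define
\[
\psi(a,p)=\theta a\ip p{\Gamma r_k}+\min_{\chi\in\cK_k,\ |\chi-\xi^0|\le\kappa}\ip p{\Gamma\chi}-\Theta^*(p).
\]
This function does not involve $\Gamma''$. It is continuous, affine in $a$ and concave in $p$. Let $S_j$ be the set of $\xi''\in\cT_k$ with $|\xi''|\le\kappa$ that vanish after block $j$, and put
\[
\Phi_j=\min_{\xi''\in S_j}\max_{|p|\le\kappa^3}\{\ip p{\Gamma''\xi''}+\psi(a_{k+1},p)\}.
\]
By Step 1 and the minimax theorem, $\Phi_j=\Theta(\Gamma\xi^{(j)})$ whenever $\Gamma$ is regular. The corresponding auxiliary problem is
\begin{gather*}
\Psi_j=\min_{\xi''\in S_j}F_\zeta\big(|\xi''|,\ \ip h{\xi''}/\sqrt d,\ a_{k+1}\big),\\
F_\zeta(t,r,a)=\max_{|p|\le\kappa^3}\big\{t\ip\zeta p/\sqrt d-r|p|+\psi(a,p)\big\}.
\end{gather*}
Let $\bar F=\E F_\zeta$, and define $\bar\Psi_j$ like $\Psi_j$ with $\bar F$ in place of $F_\zeta$. The function $\bar F$ is non-increasing in $r$. It is convex and even in $t$, and hence non-decreasing for $t\ge0$. Lemma~\ref{lem:chain}(b) therefore shows that
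\[
\bar\Psi_J=\bar\Psi_M\qquad\text{whenever $h$ is balanced.}
\]

Put $\epsilon=\kappa^{-4}$. Outside a negligible event, $h$ is balanced, $|h|\le\sqrt d$ and $|\zeta|\le2\sqrt d$. The arguments of $F_\zeta$ then lie in $[-\kappa,\kappa]^3$, where $F_\zeta$ and $\bar F$ are $\kappa^4$-Lipschitz. At each point of this cube, $F_\zeta$ is $\kappa^4/\sqrt d$-Lipschitz in $\zeta$. Gaussian concentration on a net of $\kappa^C$ points gives $\sup|F_\zeta-\bar F|\le\epsilon$ on the cube, except with probability $\kappa^C\exp(-cd\kappa^{-16})$. This is negligible because $d\ge\kappa^{20}$. Likewise, $\bar\Psi_M$ is $\kappa^4/\sqrt d$-Lipschitz in $h$, so it is within $\epsilon$ of its mean $\mu$ outside a negligible event.

Outside a negligible event, both $\Psi_J$ and $\Psi_M$ are thus within $2\epsilon$ of $\mu$. By \eqref{eq:gordon}, the event $\Phi_J-\Phi_M>6\epsilon$ is negligible. On its complement, for regular $\Gamma$, strong convexity gives $\frac14|\Gamma\xi^{(J)}-\Gamma\xi^{(M)}|^2\le6\epsilon$. Writing $p_j=-\nabla\Theta(\Gamma\xi^{(j)})$, we conclude that
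\begin{equation}\label{eq:close}
|\Gamma^\top p_M-\Gamma^\top p_J|\le2L\sqrt{24\epsilon}\le10/\kappa.
\end{equation}

\emph{Step 3: exact vanishing.} The vector $p_J$ depends only on the first $J$ blocks of $\Gamma$. Given these, the blocks $j>J$ of $\Gamma^\top p_J$ have independent $\mathcal N(0,|p_J|^2/d)$ entries. Outside a negligible event they satisfy \eqref{eq:balanced}, with $16M$ in place of $8M$, for $\varrho=|p_J|\sqrt{N/d}$. By \eqref{eq:gradlower},
\[
\frac{\varrho}{16M}\ge cM^{-3/2}\ge\frac{10}\kappa .
\]
By \eqref{eq:close}, the blocks $j>J$ of $\Gamma^\top p_M$ are then balanced. First-order optimality says that $\xi^{(M)}$ maximises $\ip{\Gamma^\top p_M}\cdot$ over $\cK$. Lemma~\ref{lem:chain}(a), with $J$ in place of $k$ and $\gamma=0$, gives $\xi^{(M)}\in\cK_{J+\ell}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:lip}}

For a query $\phi$, define
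\[
\Theta(v)=\min_x\Big\{\phi(x)+\frac12|x|^2+\frac L2|x-v|^2\Big\}.
\]
As the Moreau--Yosida envelope of a $1$-strongly convex function, $\Theta$ is $\frac L{L+1}$-strongly convex and has an $L$-Lipschitz gradient. Let $v$ minimise $\Theta$ over $\cC$. Then $x_\phi$ is the minimiser in the display, and
\[
U(x_\phi)=\tfrac12|x_\phi|^2+\tfrac L2|x_\phi-v|^2,\qquad\nabla U(x_\phi)=x_\phi+L(x_\phi-v).
\]
The answer is therefore a function of $\phi$ and $v$.

Suppose that the algorithm uses at most $M/(4\ell)$ rounds, a number of order $\sqrt\kappa/\log\kappa$. Consider the \emph{truncated run}, in which round $i$ is answered with the cone $\Gamma\cK_{2i\ell}$. Its queries in round $i+1$ depend only on the seed and on the first $2i\ell$ blocks of $\Gamma$. Condition on these, apply Lemma~\ref{lem:query} to each query, and take a union bound over the at most $\exp(d^{1/6})$ queries. With probability at least $5/6$, the matrix $\Gamma$ is regular and every answer in the truncated run is the true answer. The two runs then coincide.

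The output of the truncated run depends only on the seed and the first $M/2$ blocks. Changing the sign of all later columns preserves this output and the law of $\Gamma$, and changes $\Lambda$ into $-\Lambda$. So $\Lambda$ is non-positive at this output with probability at least $1/2$. Consequently there is a regular $\Gamma$ for which the true output satisfies
\[
\Prob\big(\Lambda(\hat x)\le0\big)\ge\tfrac13 .
\]

For this $\Gamma$, Lemma~\ref{lem:mean} gives $\|\Lambda(\hat x)-\E\Lambda(X)\|_{L^2}\ge c\sqrt d$. Since $\Lambda$ is linear and $2$-Lipschitz, the first conclusion follows. Under any coupling, $\|\Lambda(\hat x)-\Lambda(X)\|_{L^2}\ge c\sqrt d-2$, which gives the second. Chebyshev's inequality gives $\Prob(\Lambda(X)\le0)\le C/d$, which gives the third. \qed

For Corollary~\ref{cor:lip}, take $L=\beta^2$ and $g=\sqrt{Ld}\,\dist(\cdot,\cC)$. The value $g(z)$ and every $\prox_g^\gamma(z)$ are determined by $z$ and its projection onto $\cC$. That projection is obtained from one gradient query to the potential of Theorem~\ref{thm:lower}. The argument above thus again gives a regular $\Gamma$ with $\Prob(\Lambda(\hat x)\le0)\ge\frac13$. Under $\pi$ we have $\E|X|^2+\E g(X)=d$, so \eqref{eq:moments} holds with $g$ in place of $g^\lambda$. Also, $\nabla g$ lies in the polar cone almost everywhere. The proof of Lemma~\ref{lem:mean} applies unchanged, and the three conclusions follow as before. \qed

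\section{Wasserstein bound for SK-ROCK}\label{app:upper}

\subsection{The stages}

Suppose that $\nabla U(x)=Hx+F(x)$. The gradient in \eqref{eq:skrock} is evaluated at $\hat K_0=X_k+\frac12s\omega_1\sqrt{2\delta}Z$ and at the later stages. Put $\hat K_j=K_j$ for $j\ge1$. Solving the three-term recursion for $t_jK_j$ gives
\begin{equation}\label{eq:stages}
\hat K_j=P_j(\delta H)X_k+S_j(\delta H)\sqrt{2\delta}\,Z-\delta\sum_{i<j}V_{j,i}(\delta H)F(\hat K_i).
\end{equation}
Here $P_0=1$ and $S_0=s\omega_1/2$. For $j\ge1$, with $u=\omega_0-\omega_1z$,
\[
P_j(z)=\frac{T_j(u)}{t_j},\qquad
S_j(z)=s\omega_1\Big(1-\frac{\omega_1z}2\Big)\frac{U_{j-1}(u)}{t_j},\qquad
V_{j,i}(z)=(2-\mathbf 1_{i=0})\,\omega_1\frac{t_i\,U_{j-1-i}(u)}{t_j}.
\]
The weights $q_i=V_{s,i}(0)$ are positive. Treating a linear drift as part of $F$ gives $P_s(z)=1-z\sum_iq_iP_i(z)$. Hence $\sum_iq_i=-P_s'(0)=1$.

\begin{lemma}\label{lem:poly}
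We have $1\le t_j\le e^\eta$ for $j\le s$, and $1\le s^2\omega_1\le e^\eta$. For $0\le z\le(2-\frac43\eta)s^2$ and $\hat z=\min\{z,1\}$,
\begin{gather*}
|P_s(z)|\le1-\hat z/21,\qquad|P_s(z)-e^{-z}|\le C\hat z^2,\qquad |P_j(z)|\le1,\qquad |S_j(z)|+s|V_{j,i}(z)|\le C,\\
|P_j(z)-1|+|S_s(z)-1|+s|V_{s,i}(z)-q_i|\le C\hat z .
\end{gather*}
\end{lemma}

\begin{proof}
Write $\omega_0=\cosh\vartheta$, so that $s^2\vartheta^2\le2\eta$ and $t_j=\cosh(j\vartheta)\le e^\eta$. We have
\[
\frac{1+\omega_0}{\omega_1}=\frac{s\tanh(s\vartheta)}{\tanh(\vartheta/2)}\ge2s^2\Big(1-\frac{s^2\vartheta^2}3\Big)\ge(2-\tfrac43\eta)s^2 ,
\]
and therefore $u\in[-1,\omega_0]$. On $[-\omega_0,\omega_0]$ we have $|T_j|\le t_j$. Markov's polynomial inequality gives $|T_j'|\le j^2t_j$ and $|T_j''|\le j^4t_j$ there. Together with $T_s'(\omega_0)\ge s^2$, this proves the bounds on $\omega_1$.

Since $U_{j-1}=T_j'/j$, the functions $P_j$, $S_j$ and $sV_{j,i}$, their first derivatives, and $P_s''$ are bounded by $C$. With $P_j(0)=S_s(0)=-P_s'(0)=1$, this gives every estimate except the first.

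For the first, note that $t_s\ge1+\eta$. If $u\le1$, then $|P_s|\le1/t_s\le20/21$. The remaining range is $0\le z\le z_0$, where $z_0=(\omega_0-1)/\omega_1\le\eta$. There $P_s$ is positive and convex, so $P_s(z)\le1-(1-1/t_s)z/z_0\le1-z/21$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Translate so that $x_*=0$. Then $\nabla U(x)=Hx+F(x)$ with $F=\nabla g^\lambda-\nabla g^\lambda(0)$. The map $F$ is monotone, and $|F(x)-F(x')|\le2G$ for all $x,x'$. Let $\hat K_{k,j}$ be the stages of the step from $X_k$, and put $F_{k,j}=F(\hat K_{k,j})$. Define $Y$ pathwise by $Y_0=X_0$ and
\[
dY_r=-\Big(HY_r+\sum_iq_iF_{k,i}\Big)dr+\sqrt2\,dW_r,\qquad k\delta\le r<(k+1)\delta .
\]
We compare $Y$ with the chain by linear estimates, and with the diffusion by monotonicity.

\emph{Step 1: comparison with the stages.} Work in one eigendirection of $\delta H$, with eigenvalue $z$, so that $\hat z\ge m\delta$. Put
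\[
\varphi_{-1}=1,\qquad\varphi_p=\hat z\,e^{-p\hat z/42}\quad(p\ge0).
\]
Then $\varphi_p\le1$ and $\sum_{p\ge-1}\varphi_pe^{(p+1)\hat z/84}\le C$. Let $r=(k+\sigma)\delta$ with $\sigma\in[0,1]$. By Lemma~\ref{lem:poly}, for $p\ge0$,
\begin{equation}\label{eq:kernel}
|e^{-pz}-P_s^p|\le Cp\hat z^2e^{-p\hat z/21},\qquad|e^{-(p+\sigma)z}-P_jP_s^p|\le C\varphi_p .
\end{equation}
Variation of constants and \eqref{eq:stages} give
\begin{equation}\label{eq:three}
Y_r-\hat K_{k,j}=\big(e^{-(k+\sigma)z}-P_jP_s^k\big)X_0+\sqrt2\int_0^{(k+1)\delta}\nu(r')\,dW_{r'}-\delta\sum_{l\le k}\sum_i\gamma_{l,i}F_{l,i},
\end{equation}
with deterministic coefficients. For $l<k$, $p=k-1-l$ and $l\delta\le r'<(l+1)\delta$, they are
\[
\nu(r')=e^{-(r-r')z/\delta}-P_jP_s^pS_s,\qquad
\gamma_{l,i}=q_ie^{-(p+\sigma)z}\int_0^1e^{-vz}dv-P_jP_s^pV_{s,i}.
\]
Lemma~\ref{lem:poly} and \eqref{eq:kernel} show that $|\nu(r')|+s|\gamma_{l,i}|\le C\varphi_{k-1-l}$. For $l=k$ the same bound follows from the boundedness of $S_j$ and $sV_{j,i}$.

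The stochastic integral in \eqref{eq:three} thus has variance at most $C\delta$. The square of the first term is at most $C\varphi_kX_0^2$. By the Cauchy--Schwarz inequality, the square of the last term is at most
\[
C\delta^2\sum_{l\le k}\varphi_{k-1-l}\,\frac1s\sum_iF_{l,i}^2 .
\]
Let $I_k$ and $J_k$ be the expectations of these last two bounds, summed over all eigendirections. Then
\begin{equation}\label{eq:delta}
\E|Y_r-\hat K_{k,j}|^2\le C\delta d+I_k+J_k .
\end{equation}
Introduce the weights $\rho_k=e^{-(n-k)m\delta/84}$. In every eigendirection, $\sum_{k\ge l}\rho_k\varphi_{k-1-l}\le C\rho_l$. Also $\delta\sum_{k<n}\rho_k\le C\tau$ and $|F_{l,i}|\le2G$. Summing first over $k$ and then over the eigendirections, we obtain
\begin{equation}\label{eq:weighted}
\sum_{k<n}\rho_kI_k\le C\rho_0R^2,\qquad\sum_{k<n}\rho_kJ_k\le C\tau\delta G^2 .
\end{equation}
Now take $k=n-1$, $j=s$ and $\sigma=1$, and use the first estimate in \eqref{eq:kernel} for the term in $X_0$. Since $\rho_{n-1}\ge c$,
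\begin{equation}\label{eq:end}
\E|Y_t-X_n|^2\le C\big(\delta d+\tau\delta G^2+e^{-cmt}R^2/n^2\big).
\end{equation}

\emph{Step 2: comparison with the diffusion.} We use monotonicity in the manner of the error analysis of the backward Euler method for subgradient flows \cite{NSV,EKKL}. For any point $K$,
\[
-\ip{F(K)-F(\mathsf X_r)}{Y_r-\mathsf X_r}\le-\ip{F(K)-F(\mathsf X_r)}{Y_r-K}\le2G|Y_r-K| .
\]
The difference $Y-\mathsf X$ is absolutely continuous and starts at zero. Since the $q_i$ are convex weights,
\[
\frac d{dr}|Y_r-\mathsf X_r|^2\le-2m|Y_r-\mathsf X_r|^2+4G\sum_iq_i|Y_r-\hat K_{k,i}| .
\]
Integrate, and use \eqref{eq:delta}, the Cauchy--Schwarz inequality and \eqref{eq:weighted}:
\[
\E|Y_t-\mathsf X_t|^2\le CG\delta\sum_{k<n}\rho_k\big(\sqrt{\delta d}+\sqrt{I_k+J_k}\big)
\le C\big(\tau G\sqrt{\delta d}+\sqrt{\rho_0}\,GR\sqrt{\delta\tau}+\tau\delta G^2\big).
\]
Together with \eqref{eq:end}, this proves (i).

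\emph{Step 3: the target.} Let $m>0$. By synchronous coupling, the squared $W_2$ distance between the law of $\mathsf X_t$ and $\pi^\lambda$ is at most $2e^{-2mt}(R^2+d/m)$. Since $GR\sqrt{\delta\tau}\le R^2+\delta G^2/m$, part (i) gives \eqref{eq:w2}. Finally, $0\le g-g^\lambda\le\lambda G^2/2$ implies $\mathrm{KL}(\pi^\lambda\|\pi)\le\lambda G^2/2$. Talagrand's inequality $W_2^2\le\frac2m\mathrm{KL}$ for the $m$-strongly log-concave law $\pi$ \cite{BGL} gives $W_2(\pi^\lambda,\pi)^2\le\lambda G^2/m$. \qed

\subsection{Proof of Corollary~\ref{cor:cost}}

In units of $d/m$, the four bias terms in Theorem~\ref{thm:upper}(ii) are $m\delta$, $\beta\sqrt{m\delta}$, $\beta^2m\delta$ and $\beta^2m\lambda$. Each is at most a small multiple of $\varepsilon^2$. So is the transient term once $n\ge CB^2\log((2+mR^2/d)/\varepsilon)$. Each step costs $s\le C(1+\sqrt\kappa/B)$ evaluations under \eqref{eq:rule}. Under \eqref{eq:stab} the same holds with $L_f/m$ in place of $\kappa$. \qed

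\section{Lower bound for the bias of SK-ROCK}\label{app:sharp}

We prove Theorem~\ref{thm:sharp}. Put $z_1=(\omega_0-\cos(\pi/s))/\omega_1$. Then $S_s(z_1)=0$, and the bounds on $\omega_1$ give $4\le z_1\le5$ for $s\ge3$. Write $x=(u,v)\in\R\times\R^{d-1}$, and set
\[
\sigma^2=\frac\delta{z_1},\qquad\rho=\sigma\sqrt{d-1},\qquad f(u,v)=\frac m2u^2+\frac{|v|^2}{2\sigma^2}.
\]
We use \eqref{eq:stages} with $F=\nabla g^\lambda$.

\emph{A Gaussian example.} If $g=0$, the component $v$ of the chain receives no noise and contracts to zero. Hence $\liminf W_2^2\ge\rho^2\ge c\delta d$.

It remains to obtain the term containing $G$. Let $c_1$ and $c_2$ be small constants, fixed below. Decreasing $G$ if necessary, we assume $\delta G\le c_1\rho$. By the hypotheses we still have $G\rho\ge1$, and it suffices to find a model with squared bias at least $cG\rho/m$. The Gaussian example does this if $G\le m\rho$ or $m\delta\ge c_2$, so we exclude these cases.

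\emph{The prior.} Let $\alpha=(c_1m\rho/G)^{1/2}\le1$ and
\[
g(u,v)=G\max\{|v|,\ \alpha u+\tfrac34\rho\}.
\]
This function is convex and $G$-Lipschitz. The vector $\nabla g^\lambda(x)$ is a subgradient of $g$ at a point within $\lambda G\le c_1\rho$ of $x$. Therefore $0\le\partial_ug^\lambda\le G\alpha$, and
\begin{equation}\label{eq:force}
\partial_ug^\lambda=
\begin{cases}
G\alpha&\text{if }|v|-\alpha u<(\frac34-2c_1)\rho,\\
0&\text{if }|v|-\alpha u>(\frac34+2c_1)\rho.
\end{cases}
\end{equation}
Our choices give
\begin{equation}\label{eq:small}
\alpha\big(m^{-1/2}+G\alpha/m\big)\le2\sqrt{c_1}\,\rho .
\end{equation}
We also use that $\big\|\,|Z'|-\sqrt{d-1}\,\big\|_{L^2}\le C$ for a standard Gaussian $Z'\in\R^{d-1}$.

\emph{The mean of the chain.} Iterating \eqref{eq:stages} and using Lemma~\ref{lem:poly}, we find the following, up to terms that vanish in $L^2$ as $k\to\infty$. The $u$-component of every stage has $L^2$ norm at most $C(m^{-1/2}+G\alpha/m)$. The $v$-component of $X_k$ has norm at most $C\delta G$. The $v$-component of $\hat K_{k,j}$ has norm at most $|S_j(z_1)|\sqrt{2\delta}\,|Z'|+C\delta G$. For $0\le j\le s/6$,
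\[
|S_j(z_1)|\sqrt{2\delta}\le s\omega_1\max\{j,\tfrac12\}\sqrt{2z_1}\,\sigma\le\frac{e^\eta\sqrt{10}}6\,\sigma\le0.6\,\sigma .
\]
By \eqref{eq:small}, at these stages $|v|-\alpha u$ is at most $0.6\rho$ plus an error of $L^2$ norm $C(\sqrt{c_1}+d^{-1/2})\rho$. For small $c_1$ and large $d$ and $k$, the first case of \eqref{eq:force} then holds with probability at least $\frac12$.

Since $q_i\ge e^{-\eta}(s-i)/s^2$, these stages have total weight at least $\frac18$. With $z=m\delta$, the first component $u_k$ of $X_k$ thus satisfies, for large $k$,
\[
\E u_{k+1}\le P_s(z)\,\E u_k-\delta G\alpha\big(\tfrac1{16}-Cz\big).
\]
For small $c_2$ the last bracket is at least $\frac1{32}$, and $0\le1-Cz\le P_s(z)<1$. Hence
\[
\limsup_{k\to\infty}\E u_k\le-c_3\,G\alpha/m,
\]
where $c_3$ is universal and does not depend on $c_1$.

\emph{The mean of the target.} Apply variation of constants to the stationary solution of \eqref{eq:sde}. Under $\pi^\lambda$, the variable $u$ is within $G\alpha/m$ of a $\mathcal N(0,1/m)$ variable, and $v$ is within $G\sigma^2\le c_1\rho$ of a $\mathcal N(0,\sigma^2I)$ variable. So $|v|-\alpha u$ equals $\rho$ plus an error of $L^2$ norm at most $C(\sqrt{c_1}+d^{-1/2})\rho$. The second case of \eqref{eq:force} fails with probability at most $C(c_1+1/d)$, which we make smaller than $c_3/2$. Therefore
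\[
\E_{\pi^\lambda}u=-\frac1m\,\E_{\pi^\lambda}\partial_ug^\lambda\ge-\frac{c_3}2\,\frac{G\alpha}m .
\]
The Wasserstein distance dominates the distance between the means, so
\[
\liminf_{n\to\infty}W_2(Q_n,\pi^\lambda)^2\ge\frac{c_3^2}4\,\frac{G^2\alpha^2}{m^2}=\frac{c_1c_3^2}4\,\frac{G\rho}m .
\]
This completes the proof. \qed

\end{document}
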